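\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Optimal Switching under Poisson Observations:\\ The Value of Acting in the Dark}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal switching at Poisson times is often read as a model of a player who can switch whenever she likes, but who is informed only at those times. These are two different problems, and this paper estimates the difference of their values in terms of the intensity $\lambda$. Profits are exogenous and bounded, with bounded drift. Costs are constant and satisfy a strict triangle inequality. Over all filtrations, the worst-case difference has exact order $\lambda^{-3/2}$ for two regimes and $\lambda^{-1}$ for three or more.

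For a uniformly elliptic diffusion in any dimension, under a strictness condition on the switching regions, we prove a two-sided estimate. It involves the time needed to predict, with error probability of order $1/\lambda$, that the state has moved into a switching region. If predictions cannot be made arbitrarily reliable, the two values are \emph{exactly equal} for all large $\lambda$. This holds for an open and dense set of profits and costs on a torus. In the two-threshold geometric Brownian model with bounded profits and nonzero logarithmic drift, the values differ at every intensity, and we find two terms of the logarithm of their difference.
\end{abstract}

\section{Introduction}

In an optimal switching problem a player moves a system between finitely many regimes. She collects a running profit in each regime and pays a cost for each move. The problem goes back to models of entry and exit (see Brekke and {\O}ksendal \cite{BO}). It has been studied through variational inequalities, as in Ly Vath and Pham \cite{LP}, and through reflected backward stochastic differential equations (BSDEs), as in Hamad\`ene and Jeanblanc \cite{HJ} and Hu and Tang \cite{HT}.

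Following the work of Dupuis and Wang \cite{DW} on optimal stopping, Liang \cite{Liang} and Liang and Wei \cite{LW} restricted the switches to the arrival times of an independent Poisson process. They showed that the value solves a penalized BSDE system. Poisson constraints and their variants now have a sizeable literature; see \cite{Lempa,MR,Hobson}, and the recent papers \cite{LR,ST}.

Liang and Wei offer two economic readings of their model. Under a \emph{liquidity constraint}, the player always sees the system, but can act only at the arrivals. Under an \emph{information constraint}, she can always act, but sees the system only at the arrivals. Their theorems concern the first problem. In the second problem the player has an additional option: when no signal has come for some time, she may switch on the strength of a forecast. Lempa and Saarinen \cite{LS} call this acting in the dark, and they exclude it by assumption. Once it is allowed, the problem is one of partial observation, and each arrival calls for the choice of a whole schedule of future switches. Economists will recognize the distinction between the sticky prices of Calvo \cite{Calvo} and the sticky information of Mankiw and Reis \cite{MaR}.

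In this paper we ask whether the penalized system really solves the information problem, and how large the error is when it does not. Throughout, the profits are bounded, have bounded drift and are not affected by past switches. The costs are constant and satisfy a strict triangle inequality. Either constraint then costs $O(1/\lambda)$ compared with unconstrained switching, so this is the scale against which the error should be judged.

In an arbitrary filtration, we show that for two regimes the error is $O(\lambda^{-3/2})$. No Markov property, continuity or nondegeneracy is needed. The exponent is optimal over this class of models, while for three or more regimes the worst case has order $1/\lambda$ (Theorem \ref{thm:general}). For any number of regimes the error is exponentially small, provided that the unconstrained values are suitably continuous and that switching is \emph{strict} (Theorem \ref{thm:exp}). Strictness means that near each switching region the target is unambiguous, and delay has a cost per unit time that is bounded away from zero.

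Our main result, Theorem \ref{thm:main}, concerns strict switching of a uniformly elliptic diffusion, in any dimension and with any number of regimes. Let $D(\lambda)$ be the largest difference of the two values over all starting points, and let $r$ be the discount rate. Let $\Theta(\eta)$ be the time that must pass before a state seen in a continuation region can lie in a given switching region with probability $1-\eta$. Then, for large $\lambda$,
\[
e^{-(r+\lambda)\Theta(c/\lambda)}\leq D(\lambda)\leq e^{-(r+\lambda)\Theta(C/\lambda)}.
\]
If $\Theta(\eta)=\infty$ for some $\eta>0$, the information problem is therefore solved \emph{exactly} by the penalized system beyond a finite intensity. On a torus this is the generic situation (Theorem \ref{thm:torus}). In the two-threshold case of the geometric Brownian model of \cite{LW}, with bounded profits, volatility $\sigma$ and logarithmic drift $\nu\neq0$, the two problems differ at every intensity, and
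\[
\log D(\lambda)=-\frac{\sigma^2}{\nu^2}\,\lambda\,\big(2\log\lambda-\log\log\lambda+O(1)\big)
\]
(Theorem \ref{thm:1d}).

Action between observations has been studied before in specific models. Dayanik \cite{Dayanik} and Bayraktar and Kravitz \cite{BK} allow it in quickest detection. Closest in spirit is the pricing model of Alvarez, Lippi and Paciello \cite{ALP}, with one Brownian state and costly observations, in which prices are adjusted only upon observation if the drift is small. We know of no earlier general comparison of the two Poisson models. Our proofs rest on a lower bound for the drift of the process that measures the advantage of not switching. Under strictness, this process is a submartingale near the switching region after discounting at a rate that does not depend on $\lambda$.

Section 2 sets up both problems and treats general filtrations. Section 3 treats diffusions. The Appendix contains the basic estimates, the extremal examples and the verification of strictness.

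\section{The Two Switching Models}

Let $(\Omega,\cF,\mathbb{F}=\{\cF_t\}_{t\geq0},\PP)$ satisfy the usual conditions, with $\cF_0$ trivial. Let $0=T_0<T_1<\cdots$ be the arrival times of a Poisson process of intensity $\lambda$ that is independent of $\cF_\infty$. Let $\mathbb{G}=\{\cG_t\}_{t\geq0}$ be the augmented filtration generated by $\mathbb{F}$ and this process. Fix a discount rate $r>0$, and put
\[
\rho=r+\lambda .
\]
There are $d\geq2$ regimes, with running profits $h^i$ and switching costs $g^{ij}$.

\begin{assumption}\label{A1}
There are constants $A,\gamma>0$ with the following properties. Each $h^i$ is an $\mathbb{F}$-adapted c\`adl\`ag process with
\[
|h^i_t|\leq A,\qquad \big|\E[h^i_t-h^i_s\,|\,\cF_s]\big|\leq A(t-s)\quad\text{for }s\leq t.
\]
The costs are constants with $g^{ii}=0$ and $|g^{ij}|\leq A$, and $g^{ij}+g^{jk}\geq g^{ik}+\gamma$ whenever $i\neq j$ and $j\neq k$.
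\end{assumption}

A \emph{strategy} $\alpha$ from regime $i$ consists of $\mathbb{G}$-stopping times $0\leq\tau_1\leq\tau_2\leq\cdots\leq\infty$ and $\cG_{\tau_k}$-measurable regimes $\alpha_k\neq\alpha_{k-1}$, where $\alpha_0=i$. We require $N(\alpha)=\E\sum_ke^{-r\tau_k}<\infty$. With $\alpha(t)$ denoting the regime held at time $t$, the payoff is
\[
J(\alpha)=\E\Big[\int_0^\infty e^{-rt}h^{\alpha(t)}_tdt-\sum_{k\geq1}e^{-r\tau_k}g^{\alpha_{k-1}\alpha_k}\Big].
\]

Under the information constraint, the player learns $\cG_{T_n}$ at time $T_n$ and nothing more until $T_{n+1}$. At each $T_n$, $n\geq0$, she therefore chooses a $\cG_{T_n}$-measurable \emph{plan}. This is an empty, finite or infinite list
\[
(s_1,a_1),\ (s_2,a_2),\ \dots,\qquad 0\leq s_1\leq s_2\leq\cdots,\quad a_k\neq a_{k-1},
\]
where $a_0$ is the regime in which she reaches $T_n$. She switches to $a_k$ at time $T_n+s_k$, provided that $T_n+s_k<T_{n+1}$. We call $s_k$ the \emph{age} of the switch, and we call the resulting strategies \emph{information strategies}. The \emph{liquidity strategies} are those in which every age is zero. Define
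\[
\widetilde U^i=\sup_{\text{information strategies}}J(\alpha),\qquad
U^i=\sup_{\text{liquidity strategies}}J(\alpha).
\]
The value of acting in the dark is $\widetilde U^i-U^i\geq0$. Unlike \cite{LW}, we allow a switch at $T_0$ in the liquidity model. Otherwise the two values would differ in the switching regions for a trivial reason.

In what follows, $C$ and $c$ are positive constants that do not depend on $\lambda\geq1$ and may change from line to line.

\subsection{The Penalized BSDE System}

We say that a process $Z$ has \emph{drift} $\beta$ if $Z-\int_0^\cdot\beta_tdt$ is a martingale. By independence, $\mathbb{F}$-martingales are also $\mathbb{G}$-martingales. In our setting the system of \cite{LW} reads
\begin{equation}\label{BSDE}
Y^i_t=\E\Big[\int_t^\infty e^{-\rho(u-t)}\Big(h^i_u+\lambda\max_{1\leq j\leq d}\{Y^j_u-g^{ij}\}\Big)du\,\Big|\,\cF_t\Big].
\end{equation}
The right side is a contraction in the supremum norm, so there is a unique bounded c\`adl\`ag solution. Put
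\[
G^{ij}=Y^i-Y^j+g^{ij},\qquad p^i=\max_{1\leq j\leq d}(-G^{ij})\geq0,\qquad \kappa^{ij}=h^j-h^i-rg^{ij}.
\]
Thus $G^{ij}$ is the advantage of staying in $i$ over switching to $j$, and $\kappa^{ij}$ is the cost per unit time of delaying that switch. Note that $|\kappa^{ij}|\leq C_0:=(2+r)A$. The drift of $Y^i$ is $rY^i-h^i-\lambda p^i$, so the drift of $G^{ij}$ is
\begin{equation}\label{drift}
\beta^{ij}=rG^{ij}+\kappa^{ij}-\lambda p^i+\lambda p^j.
\end{equation}

Let $V^i_t$ be the value process of the classical problem, in which all strategies are allowed. It does not depend on $\lambda$, since the arrivals then serve only as an independent randomization. Put $w^{ij}=V^i-V^j+g^{ij}\geq0$. Then
\begin{equation}\label{wtri}
w^{ij}+w^{jk}\geq w^{ik}+\gamma\geq\gamma\qquad\text{for }i\neq j,\ j\neq k.
\end{equation}

The next proposition collects estimates of a well-known type; compare \cite{DFH,HT,LP,RZ}. Its proof is in the Appendix.

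\begin{proposition}\label{prop:basic}
Suppose that Assumption \ref{A1} holds. For every $\lambda>0$ and every strategy $\alpha$ from regime $i$,
\begin{equation}\label{identity}
J(\alpha)=Y^i_0-\E\sum_{k\geq1}e^{-r\tau_k}G^{\alpha_{k-1}\alpha_k}_{\tau_k}-\E\int_0^\infty e^{-rt}\lambda p^{\alpha(t)}_tdt.
\end{equation}
For $\lambda\geq1$ the following hold, with constants $C$ and $L$ depending only on $A,\gamma,r$.
\begin{enumerate}
\item We have $\lambda p^i\leq C$, $|G^{ij}|\leq C$, $|\beta^{ij}|\leq L$, and
\begin{equation}\label{resolvent}
-G^{ij}_t\leq\E\Big[\int_t^\infty e^{-\rho(u-t)}\kappa^{ij}_udu\,\Big|\,\cF_t\Big]\leq\frac{\kappa^{ij}_t}{\rho}+\frac{2A}{\rho^2}.
\end{equation}
\item If $J(\alpha)\geq Y^i_0$, then $N(\alpha)\leq C$ and $\E\int_0^\infty e^{-rt}p^{\alpha(t)}_tdt\leq C\lambda^{-2}$.
\item We have $Y^i\leq V^i\leq Y^i+C/\lambda$, and hence $|G^{ij}-w^{ij}|\leq C/\lambda$.
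\end{enumerate}
\end{proposition}

\subsection{The Value of Acting in the Dark: Main Results}

\begin{theorem}\label{thm:general}
Suppose that Assumption \ref{A1} holds. There is a constant $C=C(A,\gamma,r)$ such that, for all $\lambda\geq1$,
\[
0\leq\widetilde U^i-U^i\leq
\begin{cases}C\lambda^{-3/2}&\text{if }d=2,\\ C\lambda^{-1}&\text{if }d\geq3.\end{cases}
\]
Both exponents are optimal in the following sense. For each $d$ and each large $\lambda$, there is a model on a Brownian filtration that satisfies Assumption \ref{A1} with $(A,\gamma,r)=(15,5,1)$, and in which $\widetilde U^1-U^1$ is at least $c\lambda^{-3/2}$ if $d=2$, and at least $c\lambda^{-1}$ if $d\geq3$.
\end{theorem}

Much more can be said when switching is strict.

\begin{assumption}[Strictness]\label{A2}
There is $\delta\in(0,\gamma/2]$ such that, for all $i\neq j$,
\[
w^{ij}\leq\delta\quad\Longrightarrow\quad\kappa^{ij}\geq\delta\ \text{ and }\ w^{ik}\geq\delta\ \text{ for all }k\neq i,j.
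\]
\end{assumption}

\begin{assumption}\label{A3}
The process $V$ is continuous. For every $\eta>0$ there is $s>0$ such that
$\PP(\sup_{u\leq s}|V_{\tau+u}-V_\tau|>\eta\,|\,\cF_\tau)\leq\eta$ for all finite $\mathbb{F}$-stopping times $\tau$.
\end{assumption}

Assumption \ref{A3} holds if $V$ is a uniformly continuous function of an It\^o process with bounded coefficients, which may be degenerate. By conditioning on the Poisson process, the assumption extends to $\mathbb{G}$-stopping times.

\begin{theorem}\label{thm:exp}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Then $0\leq\widetilde U^i-U^i\leq Ce^{-c\lambda}$ for all $\lambda\geq1$.
\end{theorem}

Assumption \ref{A2} cannot be dropped, even for a fixed model with two regimes; see the end of Section \ref{app:examples}.

\subsection{The Gain of a Plan}

Let $\E_n$ denote integration with respect to a regular conditional law of the paths of $(h,Y,V)$ given $\cG_{T_n}$. Suppressing the index $n$, put
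\[
y^{ij}(s)=-\E_n\big[G^{ij}_{T_n+s}\big].
\]
This is the forecast advantage of a switch at age $s$. The function $y^{ij}$ is $L$-Lipschitz, and $(y^{ij})'(s)=-\E_n[\beta^{ij}_{T_n+s}]$ for almost every $s$. Define the \emph{gain} of the plan chosen at $T_n$ by
\[
\Gamma_n=\sum_{k\geq1}e^{-\rho s_k}y^{a_{k-1}a_k}(s_k)-p^{a_0}_{T_n}.
\]

\begin{lemma}\label{lem:decomp}
Suppose that Assumption \ref{A1} holds, and let $\lambda>0$. Then $U^i=Y^i_0+p^i_0$, and every information strategy satisfies
\begin{equation}\label{decomp}
J(\alpha)=U^i+\E\sum_{n\geq0}e^{-rT_n}\Gamma_n.
\end{equation}
In particular, for all $j\neq i$ and $s\geq0$,
\begin{equation}\label{deviation}
\widetilde U^i-U^i\geq-e^{-\rho s}\E[G^{ij}_s]-p^i_0.
\end{equation}
\end{lemma}

\begin{proof}
The time $T_{n+1}-T_n$ is exponential and independent of $\cF_\infty\vee\cG_{T_n}$. A switch of age $s_k$ is therefore carried out with probability $e^{-\lambda s_k}$. For the same reason,
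\[
\E\int_{T_n}^{T_{n+1}}e^{-rt}\lambda p^{\alpha(t)}_tdt=\E\Big[e^{-rT_{n+1}}p^{\alpha(T_{n+1}-)}_{T_{n+1}}\Big].
\]
Hence (\ref{identity}) gives (\ref{decomp}) with $Y^i_0+p^i_0$ in place of $U^i$.

Since $G^{ij}+G^{jk}\geq G^{ik}$, a plan whose ages are all zero has $\Gamma_n\leq0$. Equality holds for the \emph{Poisson rule}: if $p^{a_0}_{T_n}>0$, switch at once to a regime attaining the maximum in $p^{a_0}_{T_n}$, and otherwise do nothing. So $U^i=Y^i_0+p^i_0$, in agreement with \cite{LW}. To obtain (\ref{deviation}), use the plan $(s,j)$ at $T_0$ and the Poisson rule afterwards.
\end{proof}

We call the $k$-th switch of a plan \emph{plausible} if it exists and $y^{a_{k-1}a_k}(s_k)\geq-C_0/\rho$. Put $s_*=\gamma/(2L)$.

\begin{lemma}\label{lem:plans}
Suppose that Assumption \ref{A1} holds and that $\lambda$ is large. If the first switch of a plan is not plausible, then $\Gamma_n\leq0$. Otherwise
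\begin{align}
\Gamma_n&\leq\frac{C_0}{\rho}e^{-\rho s_1}-p^{a_0}_{T_n},\label{plan1}\\
\Gamma_n&\leq e^{-\rho s_1}y^{a_0a_1}(s_1)-p^{a_0}_{T_n}+\frac{C_0}{\rho}e^{-\rho s_2}\mathbf{1}_{\{\text{the second switch is plausible}\}},\label{plan2}
\end{align}
and a plausible second switch has age $s_2\geq s_*$.
\end{lemma}

\begin{proof}
Along any finite chain of switches, the profits in $\sum_k\kappa^{a_{k-1}a_k}$ telescope, and the costs add up to at least $-A$. Such a sum is therefore at most $C_0$. By (\ref{resolvent}), for every $l\geq1$,
\[
\sum_{k\geq l}e^{-\rho s_k}y^{a_{k-1}a_k}(s_k)
\leq\int_{s_l}^\infty e^{-\rho u}\,\E_n\Big[\sum_{k\geq l,\ s_k\leq u}\kappa^{a_{k-1}a_k}_{T_n+u}\Big]du
\leq\frac{C_0}{\rho}e^{-\rho s_l}.
\]
If the $l$-th switch is not plausible, this bound for $l+1$ shows that the sum over $k\geq l$ is nonpositive. The cases $l=1,2$ give the bounds on $\Gamma_n$. If the first two switches are plausible, then
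\[
-\frac{2C_0}{\rho}\leq y^{a_0a_1}(s_1)+y^{a_1a_2}(s_2)\leq y^{a_0a_2}(s_1)-\gamma+L(s_2-s_1).
\]
As $y^{a_0a_2}\leq C/\lambda$, we get $s_2-s_1\geq s_*$ for large $\lambda$.
\end{proof}

\subsection{Two Regimes: Proof of Theorem \ref{thm:general}}

The bound $C/\lambda$ follows from $Y^i_0\leq U^i\leq\widetilde U^i\leq V^i_0$. The lower bounds are proved in Section \ref{app:examples}. It remains to prove the upper bound for $d=2$, and we may take $\lambda$ large. All constants and thresholds in this subsection depend only on $A,\gamma,r$.

Fix $i\neq j$ and drop the superscript $ij$. With $\Delta=g^{12}+g^{21}\geq\gamma$, we have $p^i=G^-$ and
\begin{equation}\label{drift2}
\beta=rG+\kappa-\lambda G^-+\lambda(G-\Delta)^+.
\end{equation}
The following lemma says that $G$ can only decrease slowly when it is small.

\begin{lemma}\label{lem:sqrt}
Suppose that Assumption \ref{A1} holds, $d=2$, and $\lambda$ is large. Then
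$\beta\geq-C\big(\sqrt{G^+}+1/\lambda\big)$.
\end{lemma}

\begin{proof}
By (\ref{drift2}) and (\ref{resolvent}),
\[
\beta\geq\kappa-\rho G^-\geq\kappa-(\kappa+2A/\rho)^+\geq-\kappa^--2A/\rho.
\]
It suffices to show that $\kappa^-\leq C(\sqrt{G^+}+1/\lambda)$. Fix $t\geq0$ and $0<\theta\leq\theta_0:=\min\{\gamma/(2C_0),1/r\}$. For $u\in[t,t+\theta]$ let
\[
B_u=-\E\Big[\int_u^\infty e^{-r(v-u)-\lambda(v-t-\theta)^+}\kappa_vdv\,\Big|\,\cF_u\Big].
\]
This process has drift $rB+\kappa$. It satisfies $B\leq C_0(\theta+1/\lambda)\leq\Delta$, and $B_{t+\theta}\leq G_{t+\theta}$ by (\ref{resolvent}). As long as $G<B$ we have $G<\Delta$, and so $\beta\leq rG+\kappa$. Thus $e^{-ru}(G_u-B_u)$ is a supermartingale from time $t$ until it is first nonnegative, which happens by time $t+\theta$. Therefore $G_t\geq B_t$.

Since $\E[\kappa_v|\cF_t]\leq\kappa_t+2A(v-t)$, on $\{\kappa_t<0\}$ we obtain
\[
G_t\geq e^{-1}\theta\kappa^-_t-2A(\theta+1/\lambda)^2.
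\]
By right continuity in $t$ and continuity in $\theta$, this holds almost surely for all $t$ and $\theta$ at once. Take $\theta=\sqrt{G_t^+}+1/\lambda$ if this number is at most $\theta_0$. If it is larger, use $\kappa^-\leq C_0$.
\end{proof}

Consider a plan that starts in regime $i$, and put $q(u)=\E_n[p^i_{T_n+u}]$. If $y(u)\geq0$, then $\E_n[G^+_{T_n+u}]\leq\E_n[G^-_{T_n+u}]=q(u)$. By Lemma \ref{lem:sqrt} and Jensen's inequality, $y'\leq C(\sqrt q+1/\lambda)$ almost everywhere on $\{y\geq0\}$. Since $y(0)^+=p^i_{T_n}$, it follows that
\[
e^{-\rho s}y(s)-p^i_{T_n}\leq Ce^{-\rho s}\int_0^s\Big(\sqrt{q(u)}+\frac1\lambda\Big)du.
\]
We estimate the two terms by
\[
e^{-\rho s}\sqrt{q(u)}\leq\lambda^{1/2}e^{-\rho u}q(u)+\lambda^{-1/2}e^{-2\rho s+\rho u},
\qquad
se^{-\rho s}\leq\lambda^{-1/2}\big(e^{-\rho s}+e^{-\sqrt\lambda}\big).
\]
The second inequality holds because $se^{-\rho s}$ decreases for $s\geq\lambda^{-1/2}$. Set $s_1=\infty$ for the empty plan. Lemma \ref{lem:plans} then gives, for every plan,
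\[
\Gamma_n\leq C\lambda^{1/2}\int_0^{s_1}e^{-\rho u}q(u)du+C\lambda^{-3/2}e^{-\rho s_1}+Ce^{-\sqrt\lambda}.
\]
The player stays in regime $i$ up to age $s_1$, and $e^{-\lambda u}$ is the probability that age $u$ is reached. Also $\E\sum_ne^{-rT_n}=\rho/r$. Hence (\ref{decomp}) shows that an information strategy from regime $k$ satisfies
\[
J(\alpha)-U^k\leq C\lambda^{1/2}\,\E\int_0^\infty e^{-rt}p^{\alpha(t)}_tdt+C\lambda^{-3/2}N(\alpha)+C\lambda e^{-\sqrt\lambda}.
\]
Only strategies with $J(\alpha)\geq U^k\geq Y^k_0$ matter. For these, the right side is at most $C\lambda^{-3/2}$ by part 2 of Proposition \ref{prop:basic}. \ \rule{0.5em}{0.5em}

\subsection{Strict Switching: Proof of Theorem \ref{thm:exp}}

Let Assumption \ref{A2} hold and let $\lambda$ be large. On $\{w^{ij}\leq\delta\}$ we have $G^{ik}>0$ for $k\neq i,j$. By (\ref{wtri}) we also have $G^{jk}>0$ there for $k\neq j$. Hence
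\begin{equation}\label{local}
\beta^{ij}=rG^{ij}+\kappa^{ij}-\lambda(G^{ij})^-\quad\text{and}\quad\kappa^{ij}\geq\delta\qquad\text{on }\{w^{ij}\leq\delta\}.
\end{equation}
The next lemma is the central step. It has no error term, and its time range does not shrink as $\lambda$ grows.

\begin{lemma}\label{lem:short}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. There is $s_0\in(0,\min\{s_*,1\}]$ such that, for all large $\lambda$, all $n$ and all $i\neq j$,
\[
e^{-\rho s}y^{ij}(s)\leq p^i_{T_n}\qquad\text{for }0\leq s\leq s_0.
\]
\end{lemma}

\begin{proof}
Drop the superscript $ij$. Put $K=2A/\delta$ and $\eta=\min\{\delta,\delta/(4K)\}$. We first bound $\beta-KG$ on $\{w\leq\eta\}$. If $G<0$ there, then (\ref{resolvent}) gives $G^-\leq\kappa(\rho+K)/\rho^2$. For $\rho\geq K$, (\ref{local}) then yields
\[
\beta-KG=\kappa-(\rho-K)G^-\geq\kappa K^2/\rho^2\geq0.
\]
If $G\geq0$, then $\beta-KG\geq\delta-K(\eta+C/\lambda)\geq\delta/2$. For large $\lambda$ we have $G>0$ whenever $w\geq\eta/4$. Thus
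\begin{equation}\label{three}
\beta-KG\geq
\begin{cases}
0&\text{on }\{w\leq\eta\},\\
\delta/2&\text{on }\{\eta/4\leq w\leq\eta\},\\
-C_1&\text{everywhere},
\end{cases}
\end{equation}
with $C_1$ independent of $\lambda$.

Choose $\vartheta>0$ with $(1-\vartheta)\delta/2\geq C_1\vartheta$. By Assumption \ref{A3} we can choose $s_0\leq\min\{s_*,1,\eta/(4L)\}$ with the following property. After any stopping time, $w$ stays within $\eta/4$ of its value for a time $s_0$, with conditional probability at least $1-\vartheta$.

If $w_{T_n}>\eta/2$, then $y(s)\leq-\eta/2+C/\lambda+Ls_0<0$ for $s\leq s_0$, and the claim holds. If $w_{T_n}\leq\eta/2$, let $\zeta=\inf\{t\geq T_n:w_t=\eta/2\}$, and fix $s\leq s_0$. On $\{\zeta>T_n+s\}$, continuity gives $w_{T_n+s}<\eta/2$. On $\{\zeta\leq T_n+s\}$ we condition on $\cG_\zeta$. By (\ref{three}),
\[
\E_n\big[(\beta-KG)_{T_n+s}\big]\geq\big((1-\vartheta)\delta/2-C_1\vartheta\big)\,\PP(\zeta\leq T_n+s\,|\,\cG_{T_n})\geq0.
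\]
This says that $y'\leq Ky$ almost everywhere on $[0,s_0]$. Hence
$e^{-\rho s}y(s)\leq e^{(K-\rho)s}y(0)\leq y(0)^+\leq p^i_{T_n}$.
\end{proof}

To prove Theorem \ref{thm:exp}, consider a plan whose first switch is plausible. If $s_1>s_0$, use (\ref{plan1}). If $s_1\leq s_0$, use (\ref{plan2}) and Lemma \ref{lem:short}. In both cases $\Gamma_n\leq C_0e^{-\rho s_0}/\rho$. By (\ref{decomp}), $\widetilde U^i-U^i\leq C_0e^{-\rho s_0}/r$ for large $\lambda$. The remaining values of $\lambda$ are covered by enlarging the constant. \ \rule{0.5em}{0.5em}

\section{Exact Equivalence in a Markovian Case}

We now let the profits depend on a diffusion.

\begin{assumption}\label{A4}
The filtration is generated by an $m$-dimensional Brownian motion $W$, and $h^i_t=h^i(X_t)$, where
\[
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\in\mathbb{R}^m.
\]
The coefficients $b,\sigma$ are bounded and Lipschitz, $\sigma\sigma^*$ is uniformly positive definite, and $h^i\in C^2_b(\mathbb{R}^m)$. The costs are as in Assumption \ref{A1}.
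\end{assumption}

Let $\cL$ and $P_s$ be the generator and the semigroup of $X$. Assumption \ref{A1} holds by It\^o's formula. The processes $Y,V,G,w,p,\kappa$ are now continuous functions of $X_t$, and we use the same letters for these functions. Assumption \ref{A2} is understood to hold at every point of $\mathbb{R}^m$.

We have $(r-\cL)Y^i=h^i+\lambda p^i$, and the right side is bounded uniformly in $\lambda$. By the interior $W^{2,q}$ estimates \cite[Theorem 9.11]{GT}, the limit $V^i$ belongs to $W^{2,q}_{loc}$ for every $q<\infty$, and it is $C^1$ with bounded gradient. In particular, Assumption \ref{A3} holds uniformly in the starting point. Define the classical switching and continuation regions by
\[
\cS^{ij}=\{x:w^{ij}(x)=0\}\quad(j\neq i),\qquad\cC^i=\mathbb{R}^m\setminus\bigcup_{j\neq i}\cS^{ij}.
\]
By (\ref{wtri}), $\cS^{ij}\subset\cC^j$. Letting $\lambda\to\infty$ in the equation for $Y^i$ gives
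\begin{equation}\label{VI}
(r-\cL)V^i\geq h^i\ \text{ a.e., with equality a.e. on }\cC^i.
\end{equation}

We write $D(\lambda)=\sup_{i,x}\big(\widetilde U^i(x)-U^i(x)\big)$, and define the \emph{prediction time}
\[
\Theta(\eta)=\inf\big\{s\geq3:\ \PP_x(X_s\notin\cS^{ij})\leq\eta\ \text{ for some }i\neq j\text{ and some }x\in\cC^i\big\}.
\]
Here $\inf\emptyset=\infty$, and below $e^{-\infty}=0$. The function $\Theta$ depends only on the diffusion and on the classical switching regions.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A2} and \ref{A4} hold. There are $c,C,\lambda_0>0$ such that, for all $\lambda\geq\lambda_0$,
\begin{equation}\label{main}
e^{-(r+\lambda)\Theta(c/\lambda)}\leq D(\lambda)\leq e^{-(r+\lambda)\Theta(C/\lambda)}.
\end{equation}
Moreover, let $\pi=\sup\{\PP_x(X_s\in\cS^{ij}):i\neq j,\ x\in\cC^i,\ s\geq3\}$.
\begin{enumerate}
\item If $\pi<1$, then $D(\lambda)=0$ for all large $\lambda$. The Poisson rule is then optimal under the information constraint, from every state and every regime.
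\item If $\pi=1$, then $0<D(\lambda)\leq\lambda^{-c\lambda}$ for all large $\lambda$.
\end{enumerate}
\end{theorem}

The Poisson rule and the strategies used for the lower bound depend only on the values $X_{T_n}$. The theorem therefore remains true if an arrival reveals only the current state and not its past.

The next two theorems verify the hypotheses and exhibit both alternatives.

\begin{theorem}\label{thm:torus}
Suppose that Assumption \ref{A4} holds, with $b,\sigma$ smooth and $\mathbb{Z}^m$-periodic. Consider the pairs $(h,g)$ with $h\in C^2(\mathbb{R}^m/\mathbb{Z}^m)^d$ and with $g$ satisfying the strict triangle inequality. For an open and dense set of such pairs, $D(\lambda)=0$ for all large $\lambda$. If $d=2$, this conclusion holds whenever $rg^{12}$ and $-rg^{21}$ are regular values of $h^2-h^1$.
\end{theorem}

\begin{theorem}\label{thm:1d}
Suppose that Assumption \ref{A4} holds with $m=1$ and $d=2$. Suppose that $F=h^2-h^1$ is strictly increasing, with $F(-\infty)<-rg^{21}<rg^{12}<F(+\infty)$.
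\begin{enumerate}
\item If $X$ is positive recurrent, or if $b=0$ and $\sigma$ is constant, then $D(\lambda)=0$ for all large $\lambda$.
\item If $X_t\to+\infty$ a.s., or if $X_t\to-\infty$ a.s., then $D(\lambda)>0$ for every $\lambda>0$.
\item If $b=\nu\neq0$ and $\sigma>0$ are constants, then as $\lambda\to\infty$,
\[
\log D(\lambda)=-\frac{\sigma^2}{\nu^2}\,\lambda\,\big(2\log\lambda-\log\log\lambda+O(1)\big).
\]
\end{enumerate}
\end{theorem}

With constant coefficients, $e^X$ is a geometric Brownian motion. We are then in the fifth case of \cite[Theorem 3.1]{LW}, restricted to profits that are $C^2_b$ functions of the logarithm of the state. In that case the two readings of the model agree for large $\lambda$ if and only if the logarithm of the state has no drift.

\subsection{The Prediction Time: Proof of Theorem \ref{thm:main}}

We use two classical facts. First, the transition density of $X$ is bounded below by a positive constant when the time lies in a compact subset of $(0,\infty)$ and the two points are at bounded distance \cite{Aronson}. Second, the parabolic Harnack inequality \cite{KS} gives
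\begin{equation}\label{harnack}
P_{s-1}f(x')\leq CP_sf(x)\qquad\text{for }s\geq3,\ |x-x'|\leq2,
\end{equation}
for all bounded continuous $f\geq0$. Write $B(x)$ for the closed unit ball around $x$. The next lemma adapts the usual nondegeneracy argument for the obstacle problem (see \cite{Caf}).

\begin{lemma}\label{lem:nondeg}
Suppose that Assumptions \ref{A2} and \ref{A4} hold. There is $c>0$ with the following properties.
\begin{enumerate}
\item If $B(x)\subset\cS^{ij}$ and $\lambda$ is large, then $G^{ij}(x)\leq-\delta/(2\rho)$. The threshold for $\lambda$ does not depend on $x$.
\item If $w^{ij}(x)>0$, then $w^{ij}(x')\geq c$ for some $x'\in B(x)$.
\item If $x\in\cC^i$, then $\min_{k\neq i}w^{ik}(x')\geq c$ for some $x'\in B(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the superscript $ij$. Suppose that $\lambda$ is large, $G(x)>-\delta/(2\rho)$ and $w(x)<\delta$. On the open set
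\[
O=\{z:\ |z-x|<1,\ G(z)>-\delta/(2\rho),\ w(z)<\delta\},
\]
(\ref{local}) gives $\beta\geq\delta-\rho G^-\geq\delta/2$. So there is $c_1>0$, independent of $x$ and $\lambda$, such that $G(X_t)-c_1|X_t-x|^2$ is a bounded submartingale until $X$ leaves $O$. The exit time is finite. Hence some $x'\in\partial O$ satisfies
\[
G(x')\geq G(x)+c_1|x'-x|^2.
\]
In particular $G(x')>-\delta/(2\rho)$. So either $w(x')=\delta$, or $|x'-x|=1$ and $w(x')\geq c_1-C/\lambda$. In both cases
\[
\min\{\delta,c_1/2\}\leq w(x')\leq\delta.
\]
This is impossible if $B(x)\subset\cS^{ij}$, which proves part 1.

If $0<w(x)<\delta$, then $G(x)>0$ for sufficiently large $\lambda$, so the point $x'$ exists. If $w(x)\geq\delta$, take $x'=x$. This proves part 2. For part 3, take $x'=x$ unless $w^{ij}(x)<\delta$ for some $j\neq i$. In that case the point constructed above has $w^{ij}(x')\leq\delta$, and Assumption \ref{A2} gives $w^{ik}(x')\geq\delta$ for $k\neq i,j$.
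\end{proof}

Let $E^{ij}=\{x:\dist(x,\{w^{ij}>0\})\leq1\}$. The function $w^{ij}$ is Lipschitz. By part 2 of the lemma, every point of $E^{ij}$ is within a bounded distance of a ball of fixed radius on which $w^{ij}\geq c$. With $s_0$ from Lemma \ref{lem:short}, the lower bound on the density gives
\begin{equation}\label{spread}
P_sw^{ij}\geq c\,\mathbf{1}_{E^{ij}}\qquad\text{for }s_0\leq s\leq5.
\end{equation}
Combining the case $s=1$ with (\ref{harnack}), we get
\begin{equation}\label{chain}
\PP_{x'}(X_{s-2}\in E^{ij})\leq CP_{s-1}w^{ij}(x')\leq CP_sw^{ij}(x)\qquad\text{for }s\geq3,\ |x-x'|\leq2.
\end{equation}

\medskip\noindent\textbf{The upper bound}

We claim that there is a constant $C_2$ such that, for large $\lambda$,
\begin{equation}\label{late}
\dist(x,\cC^i)\leq1,\quad s\geq s_0,\quad P_sG^{ij}(x)\leq C_0/\rho
\quad\Longrightarrow\quad s\geq t_\lambda:=\Theta(C_2/\lambda)+2.
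\end{equation}
Indeed, the hypotheses give $P_sw^{ij}(x)\leq C/\lambda$ and $x\in E^{ij}$. By (\ref{spread}), $s>5$. Choose $x'\in\cC^i$ with $|x-x'|\leq2$. The complement of $\cS^{ij}$ lies in $E^{ij}$, so (\ref{chain}) gives $\PP_{x'}(X_{s-2}\notin\cS^{ij})\leq C_2/\lambda$. This proves (\ref{late}). If $t_\lambda=\infty$, the hypotheses of (\ref{late}) are never met.

Now consider a plan chosen at $T_n$, and put $x=X_{T_n}$, $i=a_0$ and $j=a_1$. Then $y^{ij}(s)=-P_sG^{ij}(x)$. We show that
\begin{equation}\label{gainbound}
\Gamma_n\leq\frac{C_0}{\rho}e^{-\rho t_\lambda}.
\end{equation}
By Lemma \ref{lem:plans} we may assume that the first switch is plausible. There are three cases.
\begin{enumerate}
\item Suppose that $s_1\leq s_0$. Then
$w^{ij}(x)\leq-y^{ij}(s_1)+Ls_0+C/\lambda\leq\gamma/2+C/\lambda<\gamma$.
So $x\in\cC^j$ by (\ref{wtri}). A plausible second switch has $s_2\geq s_*\geq s_0$, and hence $s_2\geq t_\lambda$ by (\ref{late}). Now (\ref{plan2}) and Lemma \ref{lem:short} give (\ref{gainbound}).
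\item Suppose that $s_1>s_0$ and $\dist(x,\cC^i)\leq1$. Then $s_1\geq t_\lambda$ by (\ref{late}), and (\ref{plan1}) gives (\ref{gainbound}).
\item Suppose that $s_1>s_0$ and $\dist(x,\cC^i)>1$. The closed sets $\cS^{ik}$, $k\neq i$, are disjoint by Assumption \ref{A2}, and they cover $B(x)$. So one of them contains $B(x)$, and $p^i(x)\geq\delta/(2\rho)$ by Lemma \ref{lem:nondeg}. Then (\ref{plan1}) gives $\Gamma_n\leq(C_0e^{-\rho s_0}-\delta/2)/\rho\leq0$.
\end{enumerate}
By (\ref{decomp}) and (\ref{gainbound}), $D(\lambda)\leq(C_0/r)e^{-\rho t_\lambda}\leq e^{-\rho\Theta(C_2/\lambda)}$ for large $\lambda$.

\medskip\noindent\textbf{The lower bound}

Suppose that $x\in\cC^i$, $s\geq3$ and $\PP_x(X_s\notin\cS^{ij})\leq\eta$. Then $P_sw^{ij}(x)\leq C\eta$. Take $x'$ as in part 3 of Lemma \ref{lem:nondeg}, so that $p^i(x')=0$ for large $\lambda$. By (\ref{chain}), $\PP_{x'}(X_{s-2}\in E^{ij})\leq C\eta$. We have $G^{ij}\leq-\delta/(2\rho)$ outside $E^{ij}$, and $G^{ij}\leq C$ everywhere. Hence
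\[
-P_{s-2}G^{ij}(x')\geq\frac{\delta}{2\rho}-C\eta\geq\frac{\delta}{4\rho},
\]
provided that $\eta=c/\lambda$ with $c$ small enough. By (\ref{deviation}),
\[
D(\lambda)\geq\frac{\delta}{4\rho}e^{-\rho(s-2)}\geq e^{-\rho s}
\]
for large $\lambda$. Taking the infimum over such $s$ completes the proof of (\ref{main}).

\medskip\noindent\textbf{The two alternatives}

If $\pi<1$, then $\Theta(\eta)=\infty$ for $\eta<1-\pi$. So $D(\lambda)=0$ for large $\lambda$.

If $\pi=1$, then $\Theta(\eta)<\infty$ for every $\eta>0$. So $D(\lambda)>0$ for large $\lambda$. Each $x\in\cC^i$ is within distance one of a ball of fixed radius on which $w^{ij}>0$. Divide $[0,s]$ into $\lfloor s\rfloor$ equal steps, and require $X$ to lie in this ball after each step. This gives $\PP_x(X_s\notin\cS^{ij})\geq e^{-Cs}$. Hence $\Theta(\eta)\geq c\log(1/\eta)$, and $D(\lambda)\leq\lambda^{-c\lambda}$ for large $\lambda$. \ \rule{0.5em}{0.5em}

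\medskip

The economic meaning is simple. By switching before the next signal, the player saves a delay that costs about $1/\lambda$. If her forecast is wrong, she loses an amount of order one. She should therefore act in the dark only when the chance of a mistake is of order $1/\lambda$. This reasoning does not apply close to the switching boundary, where mistakes are cheap. There Lemma \ref{lem:short} shows that a short postponement never beats the better of switching at once and waiting for the next signal.

\subsection{Two Applications: Proofs of Theorems \ref{thm:torus} and \ref{thm:1d}}

The following criterion for strictness is proved in the Appendix.

\begin{proposition}\label{prop:strict}
Suppose that Assumption \ref{A4} holds.
\begin{enumerate}
\item The set $\cS^{ij}$ does not meet the closure of any open ball contained in $\{\kappa^{ij}<0\}$. In particular, if $0$ is a regular value of $\kappa^{ij}$, then $\kappa^{ij}>0$ on $\cS^{ij}$.
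\item In the setting of Theorem \ref{thm:torus}, Assumption \ref{A2} holds for an open and dense set of pairs $(h,g)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
Assumption \ref{A2} holds on an open and dense set by part 2 of Proposition \ref{prop:strict}. For $d=2$ and regular values, it holds by part 1 and compactness. If $\cC^i$ is not empty, it contains a ball together with all its integer translates. So $\PP_z(X_1\notin\cS^{ij})\geq c$ for every $z$. By the Markov property $\pi<1$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}]
Write $G=G^{12}$, $w=w^{12}$ and $\Delta=g^{12}+g^{21}$. Then $G^{21}=\Delta-G$ and $w^{21}=\Delta-w$. By (\ref{drift2}), $G$ is the fixed point of the contraction
\[
f\longmapsto\int_0^\infty e^{-\rho s}P_s\big(\lambda\min\{f^+,\Delta\}-\kappa^{12}\big)ds.
\]
In one dimension $P_s$ preserves monotonicity. It also preserves limits at $\pm\infty$, since the coefficients are bounded. Hence $G$ is nonincreasing, and its limits solve the corresponding scalar fixed point equations:
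\begin{equation}\label{limits}
G(+\infty)=-\frac{\kappa^{12}(+\infty)}{\rho}<0,\qquad
G(-\infty)=\Delta+\frac{\kappa^{21}(-\infty)}{\rho}>\Delta.
\end{equation}

Suppose that $X_t\to+\infty$. Choose $x$ with $G(x)>0$, so that $p^1(x)=0$. As $s\to\infty$ we have $P_sG(x)\to G(+\infty)<0$, and (\ref{deviation}) gives $D(\lambda)>0$. The case $X_t\to-\infty$ is symmetric. This proves part 2.

Letting $\lambda\to\infty$ in (\ref{limits}), we see that $w$ decreases from $\Delta$ to $0$. Suppose that $w$ had no zero. Then (\ref{VI}) would give $\cL w=rw+\kappa^{12}\geq c$ near $+\infty$. Dynkin's formula would give $\sup_{B(x)}w\geq c$ for all large $x$, a contradiction. The same argument applies to $w^{21}$. Hence
\[
\cS^{12}=[x_1,\infty),\qquad\cS^{21}=(-\infty,x_2],\qquad-\infty<x_2<x_1<\infty.
\]
Since $F$ is strictly increasing, part 1 of Proposition \ref{prop:strict} gives $\kappa^{12}(x_1)>0$ and $\kappa^{21}(x_2)>0$. The monotonicity of $w$ and $F$ then yields Assumption \ref{A2}.

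By the monotonicity of $P_s$,
\[
\inf_{x\in\cC^1}\PP_x(X_s\notin\cS^{12})=\PP_{x_1}(X_s<x_1),\qquad
\inf_{x\in\cC^2}\PP_x(X_s\notin\cS^{21})=\PP_{x_2}(X_s>x_2).
\]
These are positive continuous functions of $s>0$. They have positive limits at infinity if $X$ is positive recurrent, and they equal $1/2$ for a Brownian motion without drift. So $\pi<1$, which proves part 1.

In part 3, the smaller of the two probabilities is $\Phi(-|\nu|\sqrt s/\sigma)$, where $\Phi$ is the standard normal distribution function. Thus, as $\eta\downarrow0$,
\[
\Theta(\eta)=\frac{\sigma^2}{\nu^2}\,\Phi^{-1}(\eta)^2=\frac{\sigma^2}{\nu^2}\Big(2\log\frac1\eta-\log\log\frac1\eta+O(1)\Big).
\]
Substituting this into both sides of (\ref{main}) proves part 3.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:basic}}

The process $e^{-rt}Y^j_t+\int_0^te^{-ru}(h^j_u+\lambda p^j_u)du$ is a bounded martingale for each $j$. Apply optional sampling between consecutive switching times, use $Y^j-Y^i=g^{ij}-G^{ij}$ at each switch, and sum. As $N(\alpha)<\infty$, this gives (\ref{identity}).

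From $G^{ik}\leq G^{ij}+G^{jk}$ we get $p^i\geq p^j-G^{ij}$. By (\ref{drift}), $\beta^{ij}\leq\rho G^{ij}+\kappa^{ij}$. This gives the first inequality in (\ref{resolvent}). The second follows from $\E[\kappa^{ij}_u|\cF_t]\leq\kappa^{ij}_t+2A(u-t)$. Hence $\rho p^i\leq C_0$. Since $G^{ij}+G^{ji}=g^{ij}+g^{ji}$, the processes $G^{ij}$ are uniformly bounded, and so are the $\beta^{ij}$. This proves part 1.

For any strategy,
\[
g^{\alpha_0\alpha_{l-1}}+g^{\alpha_{l-1}\alpha_l}\geq g^{\alpha_0\alpha_l}+\gamma\mathbf{1}_{\{\alpha_{l-1}\neq\alpha_0\}}.
\]
Two consecutive regimes cannot both equal $\alpha_0$. So the first $k$ costs add up to at least $\gamma\lfloor k/2\rfloor-A$. Summation by parts gives
\[
\sum_ke^{-r\tau_k}g^{\alpha_{k-1}\alpha_k}\geq\frac\gamma2\sum_ke^{-r\tau_k}-A-\gamma,
\]
and so $J(\alpha)\leq C-\gamma N(\alpha)/2$. Applying (\ref{identity}) to the strategy that never switches shows that $Y^i_0\geq-A/r$. Therefore $J(\alpha)\geq Y^i_0$ implies $N(\alpha)\leq C$. For such a strategy, (\ref{identity}) and $-G^{ij}\leq C_0/\rho$ give
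\[
J(\alpha)-Y^i_0+\E\int_0^\infty e^{-rt}\lambda p^{\alpha(t)}_tdt\leq C/\lambda.
\]
This proves part 2, and also $V^i_0\leq Y^i_0+C/\lambda$.

Finally, consider the strategy that follows the Poisson rule at $T_1,T_2,\dots$. For this strategy the last two terms of (\ref{identity}) cancel, by the compensation formula. So $Y^i_0\leq V^i_0$. The same arguments apply conditionally on $\cF_t$ to strategies that start at time $t$. Thus $V$ has a c\`adl\`ag version that is the uniform limit of $Y$ as $\lambda\to\infty$, and part 3 holds for this version. \ \rule{0.5em}{0.5em}

\subsection{The Lower Bounds in Theorem \ref{thm:general}}\label{app:examples}

Take $r=1$ and $h^1=0$. For distinct $j,k\geq2$, take
\[
g^{1j}=0,\qquad g^{j1}=15,\qquad g^{jk}=10.
\]
These costs satisfy the triangle inequality with $\gamma=5$. All profits below are bounded by $4$, so $|Y^j|\leq4$ by (\ref{BSDE}). Hence $p^j=0$ for $j\geq2$, and $Y^j$ is the expected discounted profit of staying in regime $j$ forever.

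Put $\varepsilon=1/\lambda$ and $t_1=\varepsilon^2$. Let $\xi=\operatorname{sign}W_{t_1}$ for a Brownian motion $W$, and let $M_t=\E[\xi|\cF_t]$. This martingale describes a piece of news that arrives just after the first observation.

\medskip\noindent\textbf{Two regimes}

For a parameter $z\in[\sqrt\varepsilon,3\sqrt\varepsilon]$, let
\[
h^2_t=\begin{cases}
1+(1+z)M_t&\text{if }t\leq t_1,\\
2+z&\text{if }t>t_1\text{ and }\xi=1,\\
\min\{t-t_1-z,\,1\}&\text{if }t>t_1\text{ and }\xi=-1.
\end{cases}
\]
This process is continuous, and its drift is bounded by $1$. Since regime $2$ is never left, $G=G^{12}$ satisfies
\[
G_t=\operatorname*{ess\,sup}_\tau\ \E\Big[-\int_t^\tau e^{-(u-t)}h^2_udu\,\Big|\,\cF_t\Big],
\]
where $\tau$ ranges over the stopping times whose values are arrivals after $t$, or $\infty$.

On $\{\xi=1\}$ we have $G_t=-(2+z)/\rho$ for $t\geq t_1$. On $\{\xi=-1\}$ we have $G_t\leq z^2/2$ for $t\geq t_1$. On this event, stopping at the first arrival after $t_1+z$ shows that $G_{t_1}\geq z^2/2-C\varepsilon^{3/2}$. As $G$ has bounded drift,
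\[
G_0=\E[G_{t_1}]+O(\varepsilon^2)=z^2/4-\varepsilon+O(\varepsilon^{3/2}).
\]
This is continuous in $z$ and changes sign on $[\sqrt\varepsilon,3\sqrt\varepsilon]$. Choose $z$ so that $G_0=0$. Then $p^1_0=0$.

On $[t_1,\varepsilon]$ the drift of $G$ vanishes if $\xi=1$. If $\xi=-1$, it is at most $G+h^2\leq z^2/2+\varepsilon-z\leq-z/2$. Hence
\[
-\E[G_\varepsilon]\geq\frac z4(\varepsilon-\varepsilon^2)-L\varepsilon^2\geq c\,\varepsilon^{3/2}.
\]
Taking $s=\varepsilon$ in (\ref{deviation}) gives $\widetilde U^1-U^1\geq c\lambda^{-3/2}$.

\medskip\noindent\textbf{Three or more regimes}

Let $h^2=1$ and $h^3_t=-1+8\varepsilon+2e^{-t}+M_t$, and let $h^j=-1$ for $j>3$. Then
\[
Y^2_t=1,\qquad Y^3_t=1+8\varepsilon-(1-e^{-t})-(1-M_t).
\]
So regime $3$ is the better target only if the news is good, and only for a short time. By (\ref{BSDE}),
\[
Y^1_0\geq\frac\lambda\rho+\frac\lambda2\int_{t_1}^\infty e^{-\rho u}(8\varepsilon-u)^+du
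=1+\frac{5+e^{-8}}{2}\,\varepsilon+o(\varepsilon).
\]
Thus $Y^1_0>1=\max_{j\geq2}Y^j_0$ for large $\lambda$, and $p^1_0=0$. For $t\geq9\varepsilon$ we have $Y^3_t\leq1$, so that $Y^1_t=\lambda/\rho$ and $G^{12}_t=-1/\rho$. Taking $s=9\varepsilon$ in (\ref{deviation}) gives
\[
\widetilde U^1-U^1\geq e^{-9\rho\varepsilon}/\rho\geq c/\lambda.\qquad\rule{0.5em}{0.5em}
\]

\medskip\noindent\textbf{A fixed model without strictness}

Take $d=2$, the same costs, and the deterministic profit $h^2_t=\tanh(t-1)$. Assumptions \ref{A1} and \ref{A3} hold. Under the information constraint the player can switch at the optimal time $1$. A switch at time $\tau$ loses at least $c\min\{(\tau-1)^2,1\}$. With probability $e^{-2}$ there is no arrival in $[1-\varepsilon,1+\varepsilon]$. Hence $\widetilde U^1-U^1\geq c\lambda^{-2}$ for $\lambda\geq2$.

\subsection{Proof of Proposition \ref{prop:strict}}

\noindent\textbf{Part 1}

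Suppose that $x_0\in\cS^{ij}$ lies in the closure of an open ball $O\subset\{\kappa^{ij}<0\}$. Since $x_0\in\cC^j$, we may pass to a smaller ball and assume that $O\subset\cC^j$ and $x_0\in\partial O$. By (\ref{VI}),
\[
(\cL-r)w^{ij}\leq\kappa^{ij}<0\qquad\text{a.e. in }O.
\]
The strong maximum principle and Hopf's lemma hold for $W^{2,q}$ supersolutions with $q>m$ (see \cite[Chapters 3 and 9]{GT}). They give $w^{ij}>0$ in $O$ and $\nabla w^{ij}(x_0)\neq0$. But $x_0$ minimizes the $C^1$ function $w^{ij}$, which is a contradiction.

If $0$ is a regular value of the $C^2$ function $\kappa^{ij}$, then every point of $\{\kappa^{ij}\leq0\}$ lies in the closure of such a ball. This gives the second assertion.

\medskip\noindent\textbf{Part 2}

We work on the torus. By compactness, Assumption \ref{A2} is equivalent to the following two conditions:
\begin{itemize}
\item[(a)] for each $i$, the sets $\cS^{ij}$, $j\neq i$, are pairwise disjoint;
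\item[(b)] $\kappa^{ij}>0$ on $\cS^{ij}$ for all $i\neq j$.
\end{itemize}
Part 2 of Proposition \ref{prop:basic} bounds $N(\alpha)$ for all strategies that matter. So $V$ depends continuously on $(h,g)$ in the supremum norm, and each of the two conditions is open.

For density we may start from smooth $h$. It is enough to approximate $(h,g)$ by a pair with smooth profits that satisfies (a). Indeed, by Sard's theorem a further small change of $g$ makes $0$ a regular value of every $\kappa^{ij}$, and (b) then follows from part 1.

By (\ref{VI}), $V^j$ is smooth on $\cC^j$. Choose $\chi^j\in C_c^\infty(\cC^j)$, with values in $[0,1]$, that equals $1$ near the compact set $\bigcup_{i\neq j}\cS^{ij}$. Let $\hat g$ be a cost matrix such that $\epsilon=\max_{i,j}|\hat g^{ij}-g^{ij}|$ is small. Let $u^i$ solve the single obstacle problem
\[
\min\Big\{(r-\cL)u^i-h^i,\ u^i-\max_{j\neq i}(V^j-\hat g^{ij})\Big\}=0.
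\]
The obstacle is a maximum of finitely many functions $f$ with $\cL f$ bounded, so $u^i\in W^{2,q}$ for every $q<\infty$ (see \cite{BL}). For $\hat g=g$ the solution is $V^i$. By comparison, $|u^i-V^i|\leq\epsilon$. Therefore
\[
\hat\cS^{ij}:=\{u^i=V^j-\hat g^{ij}\}\subset\{w^{ij}\leq3\epsilon\}.
\]
For small $\epsilon$, the set $\{w^{ij}\leq3\epsilon\}$ lies in $\{\chi^j=1\}$ and avoids a fixed neighbourhood of the support of $\chi^i$. On that neighbourhood $(r-\cL)(u^i-V^i)=0$. By interior estimates, $\psi^i=\chi^i(u^i-V^i)$ is smooth, and its $C^4$ norm is $O(\epsilon)$. Define
\[
\hat V^i=u^i-\psi^i,\qquad\hat h^i=h^i-(r-\cL)\psi^i.
\]
Then $\hat h$ is smooth, and $\|\hat h-h\|_{C^2}=O(\epsilon)$.

We check that $\hat V$ solves the classical system for $(\hat h,\hat g)$. We have $(r-\cL)\hat V^i-\hat h^i=(r-\cL)u^i-h^i$. This is nonnegative, and it vanishes outside $\bigcup_{j\neq i}\hat\cS^{ij}$. The function $\hat V^i-\hat V^j+\hat g^{ij}$ is within $3\epsilon$ of $w^{ij}$, so it is positive on $\{w^{ij}>3\epsilon\}$. On $\{w^{ij}\leq3\epsilon\}$ it equals $u^i-V^j+\hat g^{ij}\geq0$. Its zero set is therefore $\hat\cS^{ij}$. By the usual verification argument with the It\^o--Krylov formula, $\hat V$ is the classical value for $(\hat h,\hat g)$, and the $\hat\cS^{ij}$ are its switching regions.

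Suppose that $x\in\hat\cS^{ij}\cap\hat\cS^{ik}$ with $j\neq k$. The $C^1$ function $u^i$ touches both obstacles from above at $x$, so $\nabla V^j(x)=\nabla V^k(x)$. Hence $\hat g^{ij}-\hat g^{ik}$ is a critical value of $V^j-V^k$ on $\cC^j\cap\cC^k$. This function is smooth there and does not depend on $\hat g$. By Sard's theorem, (a) holds for almost every $\hat g$ near $g$. \ \rule{0.5em}{0.5em}

\end{document}
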